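# ON THE SUPERLINEAR SOLUTION OF EQUATIONS WITH NONDIFFERENTIABLE OPERATORS FOR ALMOST ALL DATA IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equations $x+KN(x)=y$ in separable Hilbert spaces, where $K$ is a fixed linear operator with $0<\|K\|<1$ and $N$ is an arbitrary $1$-Lipschitz operator. Given a nondegenerate Gaussian measure, there is a randomized method that solves each of them R-superlinearly for almost every $y$ if and only if $K$ is compact. If the singular values of $K$ are $p$-summable for every $p>2$, and the measure is not too smooth relative to $K$, the error after $k$ evaluations of $N$ is at most $k^{-(1/2-o(1))k}$. Neither the exponent nor the condition on the singular values can be improved, even by methods that use derivatives.

*A.M.S. classification codes:* 65J15, 47H30, 65Y20, 28C20.

*Keywords and phrases:* nondifferentiable operator, superlinear convergence, Gaussian measure, Schatten class.

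## 1. Introduction

Let $X$ and $Z$ be separable real Banach spaces, and let $K:Z\to X$ be linear with $0<\kappa=\|K\|<1$. Of the operator $N:X\to Z$ we assume only that

$$\|N(x+h)-N(x)\|\le\|h\|,\qquad x,h\in X. \tag{1}$$

For each $y\in X$ the equation

$$f(x):=x+KN(x)=y \tag{2}$$

has a unique solution $x^*$, and

$$(1-\kappa)\|x-x^*\|\le\|f(x)-y\|\le2\|x-x^*\|. \tag{3}$$

Each step of the iteration

$$x\mapsto y-KN(x) \tag{4}$$

multiplies the residual $\|f(x)-y\|$ by at most $\kappa$.

Zincenko [18], Zabrejko and Nguen [17] and Argyros [2] used majorants to study Newton-type iterations for

$$F(x)+G(x)=y, \tag{5}$$

with $F$ differentiable and $G$ Lipschitz. When $G=KN$, this equation reduces to (2), as we show at the end of Section 2. The nondifferentiable term makes their iterations, in general, only linearly convergent. In the worst case no method does better, even for scalar equations [16]. Superlinear convergence is known under semismoothness or related hypotheses at the solution [1], [5], [14], [15], but these do not follow from (1). For smooth equations, compactness leads to superlinear convergence of Broyden-like methods in Hilbert space [8], and bounds of the form $(C/k)^{k/2}$ are available [8], [10].

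We ask for which $K$ the linear rate can be beaten for *every* $N$ satisfying (1) and *almost every* $y$.

A *method* evaluates $N$ at points $x_1,x_2,\dots$. Each point depends measurably on $y$, on the earlier answers and on random choices. The method may use $K$ and a given probability measure $\mu$ on $X$, and only evaluations of $N$ are counted. Put

$$E_k=\min_{j\le k}\|x_j-x^*\|.$$

By (3), the point with the smallest residual realizes $E_k$ up to a constant factor. We call the method *superlinear for $\mu$* if $E_k^{1/k}\to0$. We say that it *has exponent $\gamma>0$ for $\mu$* if

$$E_k\le k^{-(\gamma-o(1))k}.$$

In both definitions the property must hold with probability one, for every $N$ satisfying (1) and $\mu$-almost every $y$. The null set may depend on $N$.

For a Gaussian measure $\mu$, let $\|\cdot\|_\mu$ be the Cameron–Martin norm [3]. The measure is nondegenerate if this norm is finite on a dense subspace. We call $\mu$ *compatible with $K$* if there is $c>0$ such that, for all small $\epsilon>0$,

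$$\text{every } Kz \text{ with } \|z\|\le1 \text{ lies within } \epsilon \text{ of a vector } h \text{ with } \|h\|_\mu\le\epsilon^{-c}. \tag{6}$$

When $X,Z$ are Hilbert spaces and $K$ is compact, with singular values $s_1\ge s_2\ge\cdots$, set

$$\alpha=\liminf_{j\to\infty}\frac{\log(1/s_j)}{\log j}\in[0,\infty].$$

Thus $1/\alpha$ is the infimum of those $p$ for which $\sum s_j^p<\infty$. In Hilbert spaces, Theorems 2 and 3 give the following classification.

(a) For any nondegenerate Gaussian $\mu$, a superlinear method exists if and only if $K$ is compact.

(b) A positive exponent is attainable for some nondegenerate Gaussian $\mu$ if and only if $K$ is compact and $\sum s_j^p<\infty$ for some $p$. For every compatible $\mu$, the best exponent then equals $\min\{\alpha,1/2\}$ up to an absolute constant factor.

(c) The exponent $1/2$ is attainable for some nondegenerate Gaussian $\mu$ if and only if $K$ is compact and $\sum s_j^p<\infty$ for every $p>2$. It is then attainable for every compatible $\mu$. No larger exponent ever occurs.

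The sufficiency in (a) also holds in Banach spaces when $K$ is a norm limit of operators of finite rank.

The proof draws on several known ideas. That a Lipschitz map is nearly affine at most scales, with square-summable errors, is due to Dorronsoro [6]; see [9] for a heat flow version. We reveal $y$ gradually along a Brownian path, as in stochastic localization [7]. We learn the linear approximations by rank-one corrections in the spirit of Broyden [4], and count the corrections as in the perceptron theorem [12].

The main difficulty is that the iterates depend on $y$. They might therefore concentrate on the small sets where the affine approximation is poor. Lemma 2 excludes this, with constants independent of the dimension.

## 2. Convergence Theorems

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $\xi,\xi_j$ denote standard Gaussian vectors in $\mathbb R^m$. The first lemma is a standard consequence of the Cameron–Martin–Girsanov formula.

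**Lemma 1.** *Let $\mathcal G_0\subset\dots\subset\mathcal G_J$ be $\sigma$-fields, and let $Y$ be $\mathcal G_0$-measurable. Let $\xi_j$ be $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Let $u_j$ be $\mathcal G_{j-1}$-measurable, with $\sum_{j=1}^J|u_j|^2\le1$. Then for every measurable set $B$,*

$$\mathbb P\big((Y,(\xi_j+u_j)_j)\in B\big)\le5\,\mathbb P\big((Y,(\xi_j)_j)\in B\big)^{3/4}.$$

**Proof.** Put $D=\exp(-\sum\langle u_j,\xi_j\rangle-\frac12\sum|u_j|^2)$. Under $D\,\mathbb P$ the shifted family has the law that the unshifted one has under $\mathbb P$. Since $\exp(3\sum\langle u_j,\xi_j\rangle-\frac92\sum|u_j|^2)$ has mean one, $\mathbb ED^{-3}\le e^6$. For any event $A$, Hölder's inequality gives $\mathbb P(A)\le(\mathbb E1_AD)^{3/4}e^{3/2}$, and $e^{3/2}<5$. ∎

Next fix an integer $J\ge1$ and a number $t_0>0$. Put $t_j=2^{-j}t_0$ for $j<J$, and $t_J=0$. Let $\omega=(\omega_0,\dots,\omega_J)$ be a random walk in $\mathbb R^m$ with fixed starting point and independent centered Gaussian increments of covariance $(t_j^2-t_{j+1}^2)I$. Write $\zeta=\omega_J$. For a Lipschitz map $\phi$ of $\mathbb R^m$ and a matrix $M$, define

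$$g_j(u)=\mathbb E\phi(u+t_j\xi)-Mu,\qquad \Theta(\omega)=\max_{j<J}\frac{|g_J(\omega_J)-g_j(\omega_j)|}{t_j},\qquad \beta^2=\mathbb E\,\Theta(\omega)^2. \tag{7}$$

**Lemma 2.** *Let $L\ge1$ be an integer and $\Lambda\ge\max\{60,\sqrt J\}$. Suppose that $\phi$ is bijective, $\phi^{-1}$ is $\Lambda$-Lipschitz, and $M,H$ are fixed matrices of norm at most $\Lambda$. From a fixed $e_0$ with $|e_0|\le\Lambda^{-3L}t_0$, define*

$$r_k=\phi^{-1}(\phi(\zeta)+e_k)-\zeta,\qquad e_{k+1}=e_k-Hr_k. \tag{8}$$

*Let $\nu$ be the least nonnegative number such that*

$$|Mr_k-e_k|\le\nu|e_k|+t_{J-1},\qquad 0\le k<L. \tag{9}$$

*Then $\mathbb P(\nu>s)\le6L(\Lambda^{3L+3}\beta/s)^{3/2}$ for all $s>0$.*

**Proof.** Put $a_k=\Lambda^{3k-3L}$. Since $|r_k|\le\Lambda|e_k|$, we always have $|e_k|\le a_kt_0$ and $\nu\le\Lambda^3$. We may thus assume $s<\Lambda^3$. Put $\eta=s\Lambda^{-3L-3}\le a_0$ and $\pi=(\beta/\eta)^{3/2}$. We may also assume $6\pi<1$.

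Chebyshev's inequality gives $\mathbb P(\Theta(\omega)>\eta)\le\pi^{4/3}\le\pi$. Let $\omega'$ be obtained by adding to each increment $\omega_{j+1}-\omega_j$ a vector $u_j$ that depends only on $\omega_0,\dots,\omega_j$. If $\sum|u_j|^2/t_j^2\le1/4$, then Lemma 1 gives

$$\mathbb P(\Theta(\omega')>\eta)\le5\pi. \tag{10}$$

First add $t_0w/2$, where $|w|=1$, to the first increment only. With positive probability both $\Theta(\omega)$ and $\Theta(\omega')$ are at most $\eta$, and then

$$|\phi(\zeta+t_0w/2)-\phi(\zeta)-t_0Mw/2|\le2\eta t_0.$$

Hence $|Mw|\ge\Lambda^{-1}-4\eta$, and so $\|M^{-1}\|\le2\Lambda$.

We now construct events $A_0\supset\dots\supset A_L$ with $\mathbb P(A_k^c)\le(1+5k)\pi$. We also construct vectors $e_{k,j}$, depending only on $\omega_0,\dots,\omega_j$, such that

$$|e_k-e_{k,j}|\le a_kt_j\quad\text{on }A_k,\qquad 0\le j<J. \tag{11}$$

Take $A_0=\{\Theta(\omega)\le\eta\}$ and $e_{0,j}=e_0$. Suppose that (11) holds for some $k<L$, and write $e=e_k$, $a=a_k\le\Lambda^{-3}$. Let $\bar e_j=e_{k,j}$ if $|e_{k,j}|>2at_j$, and $\bar e_j=0$ otherwise. On $A_k$,

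$$|e-\bar e_j|\le3at_j,\qquad\text{and}\qquad \bar e_j=0\ \text{ whenever }|e|\le at_j. \tag{12}$$

We steer a second walk toward $\zeta+r_k$. Put $\omega_0'=\omega_0$, $c_{-1}=0$, and for $j<J$,

$$c_j=M^{-1}\big(\bar e_j-g_j(\omega'_j)+g_j(\omega_j)\big),\qquad \omega'_{j+1}=\omega'_j+(\omega_{j+1}-\omega_j)+u_j.$$

Here $u_j=c_j-c_{j-1}$ if this vector has norm at most $t_j/(2\sqrt J)$, and $u_j=0$ otherwise. By (10), the event $A_{k+1}=A_k\cap\{\Theta(\omega')\le\eta\}$ has the required probability. The following estimates are made on $A_{k+1}$.

Let $c=M^{-1}(e-g_J(\omega'_J)+g_J(\zeta))$. By (12) and $\eta\le a$,

$$|M(c-c_j)|\le5at_j,\qquad |c-c_j|\le10\Lambda at_j. \tag{13}$$

We have $c_0=0$, and $|c_j-c_{j-1}|\le30\Lambda at_j\le t_j/(2\sqrt J)$ for $j\ge1$. So no $u_j$ is truncated, and $\omega'_J=\zeta+c_{J-1}$. Since $\phi(u)=Mu+g_J(u)$, it follows that

$$\phi(\omega'_J)=\phi(\zeta)+e+M(c_{J-1}-c).$$

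Applying $\phi^{-1}$ gives $|r_k-c_{J-1}|\le5\Lambda at_{J-1}$. With (13) this yields

$$|r_k-c|\le15\Lambda at_{J-1},\qquad |r_k-c_j|\le25\Lambda at_j. \tag{14}$$

Therefore $e_{k+1,j}=e_{k,j}-Hc_j$ satisfies (11) for $k+1$.

Let $i<J$ be the largest index with $|e|\le at_i$. Then $t_i\le\max\{t_{J-1},2|e|/a\}$. By (12) and induction on $j$, the two walks agree up to index $i$. Hence

$$|Mc-e|=|g_J(\omega'_J)-g_J(\omega_J)|\le2\eta t_i.$$

Together with (14), this gives

$$|Mr_k-e_k|\le\frac{4\eta}{a}|e_k|+(15\Lambda^2a+2\eta)t_{J-1}\le s|e_k|+t_{J-1}.$$

Thus $\nu\le s$ on $A_L$, and $\mathbb P(A_L^c)\le6L\pi$. ∎

We now describe one stage of the method. Given integers $L\ge6$, $d\ge1$, $n\ge2$ and a number $\lambda>0$, define

$$\Lambda=n^{1/(10L^2)},\qquad \theta=n^{1/L-1/2},\qquad \delta=n^{2-L/2},\qquad q=\lceil\log n\rceil,$$

$$\tau_b=\lambda\delta^b,\qquad \rho_b=\tau_b/n,\qquad \varepsilon_b=n^{-L}\rho_b,\qquad b=0,1,2,\dots.$$

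Suppose that $K=VST+K_1$, with linear operators $T:Z\to\mathbb R^m$, $S:\mathbb R^m\to\mathbb R^m$ and $V:\mathbb R^m\to X$ such that

$$\|T\|,\|V\|\le1,\qquad \|S\|_2^2\le\Lambda,\qquad m\le n^{\log n},\qquad \|K_1\|\le\min\{1/2,\,n^{-L/d}\}. \tag{15}$$

Suppose also that

$$y=\bar y+V\zeta,\qquad \zeta=W(\lambda^2), \tag{16}$$

where $W$ is a standard Brownian motion in $\mathbb R^m$, independent of the random vector $\bar y$. In place of $y$, the stage uses the approximations

$$\zeta_b=W(\lambda^2-\tau_{b+q}^2),\qquad y_b=\bar y+V\zeta_b.$$

Starting at a fixed point $\hat x$, apply (4) with right-hand side $y_0$ until a point $z_0$ with $\|f(z_0)-y_0\|\le\rho_0$ is reached. Put $H_0=\dots=H_{q-1}=I$. For $b=0,\dots,n-1$ perform the following cycle.

(i) Draw an independent $\xi_b$ and put $v_0=\zeta_b-STN(z_b)+\Lambda\rho_bS\xi_b$. For $k=0,\dots,L$, obtain $p_k$ by applying the map $x\mapsto\bar y+Vv_k-K_1N(x)$ to $z_b$ exactly $d$ times, and set

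$$\tilde r_k=v_k+STN(p_k)-\zeta_b,\qquad v_{k+1}=v_k-H_b\tilde r_k.$$

This takes $(L+1)d$ new evaluations.

(ii) If $\|f(p_L)-y_b\|\le\rho_{b+1}$, put $z_{b+1}=p_L$ and $\Gamma_b=0$.

(iii) Otherwise the cycle *fails*. Apply (4) with right-hand side $y_b$, starting at $z_b$, until a point $z_{b+1}$ with $\|f(z_{b+1})-y_b\|\le\varepsilon_b$ is reached. Put

$$\tilde e_k=v_k-\zeta_b+STN(z_{b+1}),\qquad \ell_k=\Lambda^3\theta^k\rho_b.$$

For the first $k<L$ with $|\tilde e_{k+1}|>\ell_{k+1}$, set

$$\Gamma_b=\frac{\theta}{8\Lambda}\cdot\frac{\tilde e_{k+1}\tilde r_k^{\,\top}}{|\tilde e_{k+1}|\max\{|\tilde r_k|,\,2\Lambda\ell_k\}}. \tag{17}$$

If there is no such $k$, set $\Gamma_b=0$.

(iv) Let $H_{b+q}$ be the point of the ball $\{H:\|H-I\|_2\le\Lambda/2\}$ nearest to $H_b+\Gamma_b$ in the norm $\|\cdot\|_2$.

**Theorem 1.** *There are constants $n_0(L,\kappa)$ and $C(\kappa)$ with the following property. Assume (1), (15), (16) and $n\ge n_0$. Then with probability at least $1-n^{-1/(4L)}$, for all $b=0,\dots,n$,*

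$$\|f(z_b)-y\|\le\lambda\delta^b,$$

*and $N(z_b)$ has been computed after at most*

$$(L+1)db+n^{1-1/(5L)}+C\log^+\big(\|f(\hat x)-y\|/\lambda\big) \tag{18}$$

*evaluations.*

**Proof.** Throughout, $n$ is large in terms of $L$ and $\kappa$ only.

*The reduced equation.* Let $\Psi(v)$ be the fixed point of $x\mapsto\bar y+Vv-K_1N(x)$. The map $\Psi$ is $2$-Lipschitz. Substitution shows that

$$\phi(u)=u-STN\big(f^{-1}(\bar y+Vu)\big)$$

is a bijection of $\mathbb R^m$, with $\phi^{-1}(v)=v+STN(\Psi(v))$. Hence $\phi^{-1}$ is $\L Lambda$-Lipschitz, and $\|\phi'-I\|_2\le\sqrt\Lambda/(1-\kappa)\le\Lambda/2$ almost everywhere. With $v^*=\phi(\zeta)$ we have $\Psi(v^*)=x^*$.

Let $\mathcal F_t$ be generated by $\bar y$ and by $W$ on $[0,\lambda^2-t^2]$. Put

$$M(t)=\mathbb E[\phi'(\zeta)\mid\mathcal F_t],\qquad M_b=M(\tau_b),\qquad \sigma(t)=\mathbb E\|M(t)-I\|_2^2\le\Lambda^2.$$

As $t$ decreases, $M(t)$ is a martingale, so

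$$\mathbb E\|M(t)-M(t')\|_2^2=\sigma(t)-\sigma(t'),\qquad t\le t'. \tag{19}$$

Because of the delay $q$ in (iv), $H_b$ is measurable with respect to $\mathcal F_{\tau_b}$ and $\xi_0,\dots,\xi_{b-1}$.

*The square sum.* Let $J$ be the least integer with $2^{J-1}\ge n^{L+1}$. For cycle $b$, use (7) with $t_0=\tau_b$, $\omega_j=W(\lambda^2-t_j^2)$ and $M=M_b$. Then $t_{J-1}\le\varepsilon_b$. Let $\beta_b^2$ be the unconditional mean of $\Theta^2$.

By the Clark–Ocone formula [13], $g_J(\omega_J)-g_j(\omega_j)$ is the Itô integral of $M(\sqrt{\lambda^2-s})-M_b$ over $\lambda^2-t_j^2\le s\le\lambda^2$. The Itô isometry and (19) give

$$\beta_b^2\le\sum_{j<J}\int_0^1\big[\sigma(2^{-j}\sqrt s\,\tau_b)-\sigma(\tau_b)\big]\,ds.$$

As $b$ varies, no point lies in more than $j+1+\log_2s^{-1/2}$ of the intervals $[2^{-j}\sqrt s\,\tau_b,\tau_b]$. Since $\sigma$ is monotone,

$$\sum_b\beta_b^2\le J(J+1)\Lambda^2\le\Lambda^4. \tag{20}$$

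*Comparison with an exact cycle.* Let $\Omega$ be the event that $|S\xi_b|\le\Lambda$ and $|\zeta_b-\zeta|\le\varepsilon_b$ for all $b<n$. We have $\mathbb P(|S\xi_b|>\Lambda)\le2e^{-\Lambda/4}$ and $\mathbb E|\zeta_b-\zeta|^2=m\tau_{b+q}^2\le n^{-4}\varepsilon_b^2$. So $\mathbb P(\Omega^c)\le n^{-2}$. On $\Omega$, the stopping tests and (3) give

$$\|f(z_b)-y\|\le2\rho_b,\qquad \|z_b-x^*\|\le\Lambda\rho_b. \tag{21}$$

Let $w=T(N(x^*)-N(z_b))/(\Lambda\rho_b)$ if this vector has norm at most one, as it does on $\Omega$. Otherwise let $w=0$. Run (8) with $H=H_b$ and

$$e_0=\Lambda\rho_bS(\xi_b+w).$$

Define $\nu_b$ by (9) if $|e_0|\le\Lambda^3\rho_b$, and put $\nu_b=0$ otherwise. Note that $\Lambda^3\rho_b\le\Lambda^{-3L}\tau_b$.

Suppose for a moment that $w$ is omitted from $e_0$. Then Lemma 2 applies conditionally on $\mathcal F_{\tau_b}$ and $\xi_0,\dots,\xi_b$. By Jensen's inequality, its bound holds unconditionally with $\beta_b$ in place of $\beta$. Now $w$ depends only on $(\bar y,W,\xi_0,\dots,\xi_{b-1})$, which is independent of $\xi_b$. Lemma 1 therefore restores $w$ and gives

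$$\mathbb P(\nu_b>s)\le5(6L)^{3/4}(\Lambda^{3L+3}\beta_b/s)^{9/8}.$$

Integrating in $s$ and using (20), we obtain

$$\sum_{b<n}\mathbb E\nu_b\le C_L\Lambda^{3L+5}\sqrt n. \tag{22}$$

On $\Omega$ we have $|e_0|\le\ell_0/2$ and $|e_k|\le\Lambda^{3k+3}\rho_b$. Put $D_k=|v_k-v^*-e_k|$, so that $D_0=|\zeta_b-\zeta|\le\varepsilon_b$. By (15) and (21),

$$\|p_k-\Psi(v_k)\|\le n^{-L}\big(\Lambda\rho_b+2|v_k-v^*|\big). \tag{23}$$

Consequently

$$|\tilde r_k-r_k|\le2\Lambda D_k+\Lambda^{3k+4}\varepsilon_b,\qquad D_{k+1}\le D_k+\Lambda|\tilde r_k-r_k|,$$

and induction gives $D_k\le\Lambda^{3k+3}\varepsilon_b$. In a failed cycle we also have $|\zeta_b-STN(z_{b+1})-v^*|\le\Lambda\varepsilon_b$. Hence, in a failed cycle on $\Omega$,

$$|\tilde e_k-e_k|,\ |\tilde r_k-r_k|\le n\varepsilon_b\le n^{-3}\ell_L,\qquad k\le L. \tag{24}$$

*The number of failures.* Consider a failed cycle on $\Omega$. If $|\tilde e_L|\le\ell_L$, then $|v_L-v^*|\le2\ell_L$, and (23) gives $\|p_L-x^*\|\le5\ell_L$. Since $\ell_L=\Lambda^3\rho_{b+1}/n$, the test in (ii) would have been passed. So the index $k$ in (iii) exists.

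As $|\tilde e_0|\le\ell_0$, this index satisfies $|\tilde e_k|\le\ell_k$. From (9), (24) and $\ell_L\le\theta\ell_k$,

$$|\tilde r_k|\le2\Lambda\ell_k,\qquad |\tilde e_k-M_b\tilde r_k|\le(2\nu_b+\theta/2)\ell_k.$$

Moreover $H_b\tilde r_k=\tilde e_k-\tilde e_{k+1}$ and $|\tilde e_{k+1}|>\theta\ell_k$. Thus (17) yields

$$2\langle H_b-M_b,\Gamma_b\rangle+2\|\Gamma_b\|_2^2\le\frac{\theta}{32\Lambda^2}(8\nu_b-\theta). \tag{25}$$

The left side of (25) vanishes in a successful cycle. It is at most one in every cycle, also outside $\Omega$.

The ball in (iv) contains $M_{b+q}$, and $\mathbb E\langle H_b-M_b,M_{b+q}-M_b\rangle=0$. Therefore

$$\begin{aligned}\mathbb E\|H_{b+q}-M_{b+q}\|_2^2\le{}&\mathbb E\|H_b-M_b\|_2^2+2\big(\sigma(\tau_{b+q})-\sigma(\tau_b)\big)\\&+\mathbb E\big[2\langle H_b-M_b,\Gamma_b\rangle+2\|\Gamma_b\|_2^2\big].\end{aligned}$$

Let $\mathcal N$ be the number of failed cycles. Summing over $b<n$ and using (22) and (25), we find

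$$\begin{aligned}\mathbb E[1_\Omega\mathcal N]&\le\frac{32\Lambda^2}{\theta^2}(3q\Lambda^2+1)+\frac8\theta\sum_{b<n}\mathbb E\nu_b\\&\le\Lambda^5n^{1-2/L}+\Lambda^{3L+6}n^{1-1/L}\le\tfrac12n^{1-1/(2L)}.\end{aligned}$$

So with the stated probability, $\Omega$ occurs and $\mathcal N\le n^{1-1/(4L)}$. On $\Omega$, each failure costs $O(L\log n)$ extra evaluations. Reaching $z_0$ costs $O(\log n+\log^+(\|f(\hat x)-y\|/\lambda))$. The implied constants depend only on $\kappa$. This proves (18), and (21) gives the residual bound. ∎

Joining the stages gives our main result.

**Theorem 2.** *Let $\mu$ be a nondegenerate Gaussian measure on $X$.*

*(a) If $K$ is a norm limit of operators of finite rank, some method is superlinear for $\mu$.*

*(b) Let $X,Z$ be Hilbert spaces, let $K$ be compact with $\alpha>0$, and let $\mu$ be compatible with $K$. If $\alpha\ge1/2$, some method has exponent $1/2$ for $\mu$. If $\alpha<1/2$, some method has exponent $\alpha/16000$ for $\mu$.*

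*For every $K$ as in (b), a compatible nondegenerate Gaussian measure exists.*

**Proof.** Let $n_i=2^i$. Suppose that for all $i\ge i_0$ we have integers $6\le L_i\le\sqrt i$ and $1\le d_i\le iL_i$, with $n_i\ge n_0(L_i,\kappa)$. Suppose that we also have a decomposition (15) for these parameters such that

$$\|V_iu\|_\mu\le e^{\sqrt{n_i}}|u|. \tag{26}$$

We first build a method from these data, and choose the data afterwards.

Put $t_{i_0-1}=1$, $t_i=t_{i-1}\delta_i^{n_i}$ and $\lambda_i=\frac12t_{i-1}e^{-\sqrt{n_i}}$. Represent a vector $y$ of law $\mu$ as its mean plus a series of independent centered Gaussian vectors with covariances $(t_{i-1}^2-t_i^2)\operatorname{Cov}\mu$. By (26), the $i$-th covariance dominates $\lambda_i^2V_iV_i^*$. The $i$-th term can thus be written as $\bar y_i+V_iW_i(\lambda_i^2)$, with all the $\bar y_i$ and $W_i$ independent. Given $y$, the method samples these objects from their conditional law, which does not involve $N$.

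Let $y^{(i)}$ be the partial sum through index $i$, including the mean. Stage $i$ applies the procedure of Theorem 1 to $y^{(i)}$, starting at the output of the preceding stage; the first stage starts at $0$. It ends with any further steps (4) needed to make the residual for $y^{(i)}$ at most $t_i$.

Theorem 1 applies conditionally on the earlier stages, and on its good event no further steps are needed. Also, $y-y^{(i)}$ is centered with covariance $t_i^2\operatorname{Cov}\mu$. By the Borel–Cantelli lemma, almost surely all late stages are good and satisfy $\|y-y^{(i)}\|\le it_i$. For these stages the last two terms of (18) are $o(n_i)$.

Put

$$c_i=(L_i+1)d_i=O(i^2),\qquad h_i=\frac{\log(1/\delta_i)}{c_i}=\frac{(L_i-4)\log n_i}{2(L_i+1)d_i}.$$

Suppose that the $k$-th evaluation belongs to stage $i$, and that $b$ cycles of this stage are complete. Then

$$E_k=O(i\,t_{i-1}\delta_i^b),\qquad 2^{i-1}\le k\le\sum_{j<i}c_jn_j+c_ib+o(n_i).$$

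The terms with $j<i-\sqrt i$ contribute $o(k)$ to this sum. Since $\log(1/t_{i-1})=\sum_{j<i}h_jc_jn_j$, we conclude that

$$\log\frac1{E_k}\ge(1-o(1))\,k\min_{i-\sqrt i\le j\le i}h_j-O(\log i),\qquad \log k\sim\log n_i. \tag{27}$$

(a) By nondegeneracy, $K$ is a limit of operators of finite rank with ranges in the Cameron–Martin space. Each of them can be written as $VST$ so that (26) and the first three conditions of (15) hold for all large $i$, with $L_i=6$. Pass through these approximations slowly enough. At stage $i$ we then have $\|K_1\|\le a_i$, where $0<a_i\le1/2$ and $a_i\to0$. The choice $d_i=\lceil6\log n_i/\log(1/a_i)\rceil$ gives $h_i\to\infty$, and (27) proves the assertion.

(b) Write $K=\sum s_j\langle\cdot,\psi_j\rangle\varphi_j$ with orthonormal systems $(\psi_j)$ and $(\varphi_j)$. Take $p>2$ with $\sum s_j^p<\infty$, and fix integers

$$L\ge6,\qquad d>10L^3(p-2). \tag{28}$$

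Let $a=\frac12n^{-L/d}$, and let $m$ be the number of singular values exceeding $a$. Then

$$m=O(a^{-p}),\qquad \sum_{j\le m}s_j^2=O(a^{2-p})=o(\Lambda).$$

Since $\varphi_j=K\psi_j/s_j$, condition (6) provides, for $j\le m$, vectors $\varphi_j'$ with $\|\varphi_j'-\varphi_j\|\le a/\sqrt m$ and $\|\varphi_j'\|_\mu\le n^{O(1)}$. Put

$$Tz=(\langle z,\psi_j\rangle)_{j\le m},\qquad S=2\operatorname{diag}(s_j)_{j\le m},\qquad Vu=\tfrac12\sum_{j\le m}u_j\varphi_j'.$$

Then $\|K_1\|\le2a$, and (15) and (26) hold for large $n$. By (27), the method has exponent $(L-4)/(2(L+1)d)$.

If $\alpha<1/2$, take $p$ slightly above $1/\alpha$, $L=6$ and $d=\lfloor2160(p-2)\rfloor+1$. The exponent is then at least $1/(15120p)\ge\alpha/16000$.

If $\alpha\ge1/2$, every $p>2$ is available, so (28) permits $d=1$ for every $L$. Letting $L_i\to\infty$ slowly enough gives a single method with exponent $1/2$.

Finally, $(KK^*)^{p/2}$ is of trace class. Any injective trace class covariance that dominates it satisfies (6), as one sees by discarding the terms of $Kz$ with $s_j\le\epsilon$. ∎

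We return to equation (5) in the setting of [2]. Let $X,Z$ be separable Hilbert spaces, and let $U(x_0,R)$ be a closed ball in a Banach space. Let $F:U(x_0,R)\to X$ be continuous, and Fréchet differentiable in the interior. Suppose that $F'(x_0)$ is invertible and

$$\|F'(x)-F'(x_0)\|\le A(0,\|x-x_0\|),$$

where $A(0,\cdot)$ is continuous and nondecreasing. Let $G=KN$, where $N$ satisfies (1) on the ball and $K\ne0$ is compact, of any norm. With $b_0=\|F'(x_0)^{-1}\|$, the majorant of [2] is

$$\chi_y(r)=\|F'(x_0)^{-1}(F(x_0)+G(x_0)-y)\|+b_0\int_0^rA(0,t)\,dt+b_0\|K\|r-r.$$

**Proposition.** *Suppose that only evaluations of $N$ are counted, so that equations involving $F$ alone may be solved without charge. Under the hypotheses of Theorem 2 on $\mu$ and $\alpha$, its conclusions hold for equation (5), for $\mu$-almost every $y$ such that $\chi_y$ takes a negative value on $[0,R]$. Here $x^*$ is the unique solution in $U(x_0,s)$, where $s$ is the smallest zero of $\chi_y$.*

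**Proof.** Convexity gives $\chi_y'(s)<0$. Choose a rational $r\in(s,R)$ with $b_0(A(0,r)+\|K\|)<1$. The modified Newton map

$$x\mapsto x-F'(x_0)^{-1}(F(x)+G(x)-y)$$

is a contraction of $U(x_0,s)$ into itself. Its iterates converge to $x^*$ with computable error bounds.

Put $\ell=b_0/(1-b_0A(0,r))$, so that $\ell\|K\|<1$. On $U(x_0,r)$ the map $F$ has an $\ell$-Lipschitz inverse. By the contraction principle, its image contains the ball of radius $(r-s)/\ell$ about $F(x)$ for every $x\in U(x_0,s)$. Finitely many modified Newton steps therefore identify a closed ball $D$, from a fixed countable family, with $F(x^*)\in D\subset F(U(x_0,r))$.

Let $P_D$ be the nearest point projection onto $D$. The operator $\tilde N=\ell^{-1}N\circ F^{-1}\circ P_D$ satisfies (1) on $X$, and $F(x^*)$ solves $z+\ell K\tilde N(z)=y$. Apply Theorem 2 to this equation. There are only countably many pairs $(r,D)$, so the union of the exceptional sets is null. ∎

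## 3. Converse Theorems

In this section an evaluation may return any measurable *local information* in the sense of [11]. This means that two operators agreeing near the evaluation point give the same answer. In particular, it may return all derivatives and generalized derivatives of $N$ that exist at that point.

**Theorem 3.** *Let $X,Z$ be Hilbert spaces, and let $\mu$ be any Borel probability measure on $X$. For every method using local information there is an $N$ satisfying (1) such that, for $\mu$-almost every $y$ and with probability one:*

*(a) $\limsup E_k^{1/k}>0$, if $K$ is not compact;*

*(b) $\displaystyle\limsup\frac{\log E_k}{k\log k}\ge-\min\{\alpha,1/2\}$, if $K$ is compact.*

**Proof.** We construct a random $N$ whose law does not depend on $y$. By Fubini's theorem it suffices to prove the assertions almost surely for fixed $y$ and a deterministic method.

We use two constructions. Each has nested open cells of levels $l=1,2,\dots$, and attaches to the cells independent coefficients $c_Q$, uniform on $[0,1]$. Write $Q_l(x)$ for the cell of level $l$ containing $x$. Let $T_l$ be the first $k$ for which $x_k$ lies in the closure of $Q_l(x^*)$. Both constructions have the following properties.

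- The cell $Q=Q_l(x^*)$ does not depend on coefficients of level $l$ or higher.
- Changing $c_Q$ does not change $N$ outside $\overline Q$.

Hence *$T_l$ and $x_{T_l}$ do not depend on $c_Q$*. We shall estimate the probability $\pi_l=\mathbb P(T_{l+1}=T_l<\infty)$ that a level is skipped.

*First construction.* Suppose that $K$ is not compact, or that it is compact with $\alpha<1/2$. There are orthonormal vectors $\varphi_j$ and vectors $\psi_j$ with

$$K\psi_j=s_j\varphi_j,\qquad \Big\|\sum a_j\psi_j\Big\|^2\le\sum a_j^2.$$

For compact $K$ these are the singular vectors. Otherwise the spectral subspace of $(KK^*)^{1/2}$ for some interval $[s,\infty)$, $s>0$, has infinite dimension. Take the $\varphi_j$ in it, with $s_j=s$ and $\psi_j=sK^*(KK^*)^{-1}\varphi_j$.

Choose infinitely many $n$ for which the index groups $\{n,\dots,2n\}$ are disjoint. In the compact case choose them so that $s_{2n}\ge n^{-\alpha-o(1)}$.

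For one group, put $\theta=s_{2n}/2$, take $\eta\in(0,1/4]$, and renumber the indices as $1,\dots,n+1$. Write $x^{(l)}=\langle x,\varphi_l\rangle$ and $\ell_l=(\eta\theta)^l/n$. With independent shifts $\omega_l$, uniform on $[0,1]$, define

$$d_l(x)=\operatorname{dist}\big(x^{(l)},\ell_l(\mathbb Z+\omega_l)\big),\qquad h_l=\min\{d_l,(d_1-\ell_l)_+,\dots,(d_{l-1}-\ell_l)_+\}.$$

The cells of level $l$ are the components of $\{d_1>0,\dots,d_l>0\}$, labeled by $\mathbb Z^l$. The function $h_l$ vanishes on their boundaries. The group contributes to $N$ the term

$$\sum_{l=1}^n\frac{\theta}{s_{l+1}}\,c_{Q_l(x)}h_l(x)\,\psi_{l+1}. \tag{29}$$

Almost everywhere, $h_l$ has at most one nonzero partial derivative, equal to $\pm1$. It varies with $x^{(i)}$, $i<l$, only where $\ell_l\le d_i\le\frac32\ell_l$, and these ranges are disjoint for distinct $l$. So the Jacobian of $(c_{Q_l}h_l)_l$ has at most one nonzero entry in each row and at most two in each column. Its norm is at most $\sqrt2$. Different groups use different indices and $\theta/s_{l+1}\le1/2$. Hence the sum $N$ of the terms (29) converges and satisfies (1).

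Within the group, the solution $u=x^*$ is given by

$$u^{(1)}=y^{(1)},\qquad u^{(l+1)}=y^{(l+1)}-\theta c_{Q_l(u)}h_l(u). \tag{30}$$

Thus $u^{(l)}$ is independent of $\omega_l$, and $d_l(u)$ is uniform on $[0,\ell_l/2]$. It follows that

$$\mathbb P\big(h_l(u)<\sqrt\eta\,\ell_l\big)\le2\sqrt\eta+\sum_{i<l}4\ell_l/\ell_i\le6\sqrt\eta. \tag{31}$$

If $T_{l+1}=T_l<\infty$, then $|x_{T_l}^{(l+1)}-u^{(l+1)}|\le\ell_{l+1}$. By (30), this confines $c_{Q_l(u)}$ to an interval of length $2\eta\ell_l/h_l(u)$ that is determined by the other variables. Hence $\pi_l\le8\sqrt\eta$.

Apply Markov's inequality to the number of skipped levels, and use (31) with $l=n+1$. With probability at least $1-14\eta^{1/4}$ we have both $T_{n+1}>(1-\eta^{1/4})n$ and $h_{n+1}(u)\ge\sqrt\eta\,\ell_{n+1}$. Points outside $Q_{n+1}(u)$ are at distance at least $h_{n+1}(u)$ from $u$. So with this probability,

$$E_k\ge\frac{\sqrt\eta}{n}(\eta\theta)^{n+1},\qquad k=\lfloor(1-\eta^{1/4})n\rfloor. \tag{32}$$

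In the compact case take $\eta=1/\log n$. Then (32) almost surely holds for infinitely many groups, which proves (b) when $\alpha<1/2$.

In the noncompact case $\theta$ is constant. Let $\eta$ take each value $4^{-i}$, $i\ge1$, for infinitely many groups. For each such value, (32) holds infinitely often with probability at least $1-14\eta^{1/4}$. This proves (a).

*Second construction.* It remains to prove the bound $-1/2$ for every $K\ne0$. Choose $\varphi,\psi$ with $\|\varphi\|=1$, $\|\psi\|\le1$ and $K\psi=s\varphi$, where $0<s\le1/2$. Put

$$\theta_l=\frac1{4\sqrt l\,\log(l+2)},\qquad \ell_1=1,\qquad \frac{\ell_l}{\ell_{l+1}}=2\Big\lceil\frac{\log(l+2)}{\theta_l}\Big\rceil.$$

Then $\sum\theta_l^2<\infty$, $\log\ell_n\sim-\frac12n\log n$, and $\eta_l:=\ell_{l+1}/(\theta_l\ell_l)\to0$.

Let $\omega$ be uniform on $[0,1]$, and use the coordinate $t=\langle x,\varphi\rangle-\omega$. The cells of level $l$ are the components of $\{t\notin\ell_l\mathbb Z\}$. Define $N(x)=g(t)\psi$, where

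$$g(t)=\sum_{l\ge1}\theta_l\,c_{Q_l(t)}\big(1-m_{l-1}(t)^2\big)\operatorname{dist}(t,\ell_l\mathbb Z).$$

Here $m_0=0$, and $m_l$ is the slope of the sum $g_l$ of the first $l$ terms. It is constant on cells of level $l+1$. If $\epsilon_l=\pm1$ is the slope of $\operatorname{dist}(t,\ell_l\mathbb Z)$, then

$$1\pm m_l=(1\pm m_{l-1})\big(1\pm\theta_lc_{Q_l}\epsilon_l(1\mp m_{l-1})\big). \tag{33}$$

So $|m_l|<1$, and (1) holds.

Fix the coefficients. For Lebesgue measure on each cell of level one, the terms $\theta_lc_{Q_l}\epsilon_l(1\mp m_{l-1})$ are martingale differences bounded by $2\theta_l\le1/2$. Therefore the products in (33) converge to positive limits for almost every $t$.

The coordinate $u$ of $x^*$ solves $u+sg(u)=\langle y,\varphi\rangle-\omega$. Given the coefficients, it has density at most $3/2$ on an interval of length at most $2$. Thus $w=\inf_l(1-m_l(u)^2)>0$ almost surely. Since $g=g_{l-1}$ on $\ell_l\mathbb Z$ and $t+sg(t)$ is increasing, the cell $Q_l(u)$ depends only on $\omega$ and on coefficients of lower levels, as required.

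Let $t$ be the coordinate of $x_{T_l}$, and put

$$\Xi=(1-m_{l-1}(u)^2)\operatorname{dist}(t,\ell_l\mathbb Z)/\ell_l.$$

Neither $t$ nor $\Xi$ depends on $c_{Q_l(u)}$. Suppose that $T_{l+1}=T_l<\infty$. Since $g=g_l$ at the endpoints of $Q_{l+1}(u)$,

$$|t+sg_l(t)-\langle y,\varphi\rangle+\omega|\le\tfrac32\ell_{l+1}.$$

The expression inside the absolute value is affine in $c_{Q_l(u)}$, with slope $s\theta_l\ell_l\Xi$. So a skip with $\Xi\ge\sqrt{\eta_l}$ has probability at most $3\sqrt{\eta_l}/s$. A skip with $\Xi<\sqrt{\eta_l}$ implies

$$w\operatorname{dist}(u,\ell_l\mathbb Z)/\ell_l\le\sqrt{\eta_l}+\ell_{l+1}/\ell_l,$$

and the probability of this tends to zero. Hence $\pi_l\to0$.

Fix $\epsilon\in(0,1)$. With probability tending to one, $T_{n+1}>(1-\epsilon)n$ and $\operatorname{dist}(u,\ell_{n+1}\mathbb Z)\ge\ell_{n+1}/n$. Almost surely, then, $E_{\lfloor(1-\epsilon)n\rfloor}\ge\ell_{n+1}/n$ for infinitely many $n$. Letting $\epsilon\to0$ finishes the proof. ∎

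Statements (a)–(c) of the introduction follow from Theorems 2 and 3.

**Remark.** Let $X=Z=L^2(\mathbb T^D)$ and $K=\kappa(I-\Delta)^{-1}$. Then (2) is a semilinear elliptic equation with an arbitrary, possibly nonlocal, Lipschitz nonlinearity, and $\alpha=2/D$. Truncating Fourier series shows that every Gaussian measure with covariance $(I-\Delta)^{-r}$, $r>D/2$, is compatible with $K$. For such data a positive exponent is attainable for every $D$. The exponent $1/2$, which is optimal already for one scalar equation, is attainable exactly when $D\le4$.

For $0<\alpha<1/2$ we have determined the best exponent only up to a constant factor, and its exact value remains open. The threshold $n_0$ in Theorem 1 is large, and we make no claim about the practical efficiency of the method.
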